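# The Complexity of Stationary Nash Equilibrium Policies in Stochastic Games with Independent Chains and a Fixed Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic game with independent chains, each player controls a private Markov decision process (MDP), and the players interact only through their rewards. Finding a stationary Nash equilibrium (NE) is known to be PPAD-hard, but the known hard instances have one state per player and a large reward table. In applications, the chains are large and the interaction is a small fixed game. We therefore fix a two-player game, called the coupling, and ask how hard it is to find an exact stationary NE when only the private MDPs vary. The problem is solvable in polynomial time if some convex combination of the two interaction matrices has rank at most one. Otherwise, it is CLS-complete if the matrices are proportional, and PPAD-complete if they are not, apart from one explicit family of essentially $3\times3$ couplings that we settle only in part. Hardness holds with two actions per state, rewards that depend only on states, and any prescribed mixing time. In particular, a two-user energy market is tractable under a linear price and PPAD-complete under a quadratic price. The main tool is a theorem showing that the best response of a single small MDP can reproduce the gradient of any efficiently computable smooth function of two variables, up to a linear term.

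## I. Introduction

Stochastic games with independent chains model agents that run their own dynamics and meet only in a shared market or channel [1], [2]. Etesami [1] studied their stationary equilibria through a static *virtual game* over occupation measures. He gave efficient learning algorithms for socially concave rewards, and he showed that the problem is PPAD-hard for general rewards.

That hardness proof gives each player a single state, so it says nothing about the chains. Compare it with the energy market that motivates [1]. There, a user may have complicated private dynamics, but it affects the others only through its demand, which takes a few values and is priced by a fixed rule. The interaction alone is a game of constant size, and each MDP alone is a linear program. This leads to the following question:

*For which fixed interactions can a stationary NE be computed efficiently, whatever the private chains are?*

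We study this question for two players. The chains turn out to be a source of hardness in their own right, even when the interaction is the battle of the sexes with an option to stay home.

### A. Related Work

Learning with independent chains has been extended to unknown transitions in [3], [4], where convergence to a NE requires a stability assumption. Stationary equilibria of general stochastic games are PPAD-hard [5], even with a single controller [6]. Those reductions use a state that both players observe.

The two-player virtual game is a *bilinear game* in the sense of Garg, Jiang, and Mehta [7], which is the closest earlier work. Extending [8], they solve such games in polynomial time when the sum of the payoff matrices has rank one. They also solve them when one payoff matrix has constant rank, provided that the strategy polytopes have a constant number of equality constraints [7, Theorem 4]. In our setting, that proviso bounds the number of states. Mehta [9] proved PPAD-hardness for bimatrix games whose payoff *sum* has constant rank. The individual matrices in such instances have large rank, so they cannot come from a fixed coupling. In our hard instances, *each* payoff matrix has constant rank. Hence the proviso in [7] cannot be removed unless PPAD is solvable in polynomial time.

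We reduce from the two-dimensional problems of Chen and Deng [10] and of Fearnley, Goldberg, Hollender, and Savani [11], and we borrow several devices. Evaluating circuits by MDPs goes back to [12]. Our convex circuits are input convex networks [13]. Squaring by iterated folding is taken from Yarotsky [14]. Reading bits on shifted grids and taking a maximum of local affine pieces is in the spirit of [15]. The circuits of [14], [15] can subtract, whereas an optimizing player cannot, and Theorem 2 is designed to overcome this restriction.

### B. Contributions

- We classify fixed two-player couplings as polynomial-time solvable, CLS-complete, or PPAD-complete by a linear-algebraic test (Theorem 1). The classification is complete outside one explicit family. The tractable case is a modest extension of [7], [8]. To our knowledge, the hardness results are new.
- We prove a universality theorem for the best responses of a single MDP with two reward parameters (Lemma 2 and Theorem 2).
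- For the pricing rule of the energy market in [1], with two users and a polynomial price, we show that hardness begins at degree two (Corollary 1).

### C. Organization

Section II defines the problem, and Section III states the classification. Section IV treats the tractable case. Section V proves the universality theorem, which Section VI uses to prove hardness. Section VII gives examples, and Section VIII lists what remains open. Four auxiliary proofs are in Appendix I.

## II. Problem Formulation

A *coupling* is a pair $g=(g_1,g_2)$ of functions $g_i:X_1\times X_2\to\mathbb Q$, where $X_i=\{0,1,\dots,m_i\}$ is the set of *outputs* of player $i$. The coupling is fixed and is not part of the input.

An instance specifies, for $i=1,2$, finite state and action sets $S_i,A_i$, rational transition probabilities $P_i(s_i'|s_i,a_i)$, a private reward $u_i:S_i\times A_i\to\mathbb Q$, and an output map $o_i:S_i\times A_i\to X_i$. The two chains move independently, and
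$$r_i(s,a)=u_i(s_i,a_i)+g_i\big(o_1(s_1,a_1),o_2(s_2,a_2)\big).$$
Rescaling the rewards into $[0,1]$ would not change the equilibria. As in [1], player $i$ chooses a stationary policy $\pi_i(a_i|s_i)$ to maximize its long-run average reward.

**Assumption 1** ([1, Assumption 2]). Every stationary policy $\pi_i$ induces an ergodic chain $P^{\pi_i}$, and $\|(v-v')P^{\pi_i}\|_1\le e^{-1/\tau}\|v-v'\|_1$ for all distributions $v,v'$ on $S_i$.

All numbers are written in binary. Thus, for an accuracy parameter $\epsilon$, polynomial time means polynomial in $\log(1/\epsilon)$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Recall that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [11].

## III. The Virtual Game and Preliminaries

The occupation measures of player $i$ form the polytope
$$\mathcal P_i=\Big\{\rho_i\in\Delta(S_i\times A_i):\ \sum_{s_i,a_i}P_i(s_i'|s_i,a_i)\rho_i(s_i,a_i)=\sum_{a_i}\rho_i(s_i',a_i)\ \ \forall s_i'\Big\}.$$
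In the virtual game, player $i$ picks $\rho_i\in\mathcal P_i$ and receives the expectation of $r_i$ under $\rho_1\otimes\rho_2$. Under Assumption 1, its equilibria correspond to the stationary NE through $\pi_i(a_i|s_i)\propto\rho_i(s_i,a_i)$ [1, Section III]. We denote by $\mathrm{NE}(g)$ the problem of finding an exact NE of the virtual game.

Define the $m_1\times m_2$ *interaction matrices* by
$$G_i(k,l)=g_i(k,l)-g_i(k,0)-g_i(0,l)+g_i(0,0).$$
Let $\xi_i\in\mathbb R^{m_i}$ list the frequencies of the outputs $1,\dots,m_i$ under $\rho_i$. Terms of $g_i$ that depend only on player $i$'s output can be absorbed into $u_i$. Terms that depend only on the opponent's output do not affect incentives. We may therefore take the payoffs to be
$$V_i(\rho)=\langle u_i,\rho_i\rangle+\xi_1^\top G_i\,\xi_2. \tag{1}$$

**Definition 1.** The *rank* of a coupling is
$$\operatorname{rk}(g)=\min_{\lambda\in[0,1]}\operatorname{rank}\big(\lambda G_1+(1-\lambda)G_2\big).$$
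A coupling of rank at least two is *planar* if the columns of $G_1$ and $G_2$ together span a plane, and so do their rows. In that case, choose rational two-column matrices $U,W$ with $U^\top G_1W=I$. The $2\times2$ matrix $U^\top G_2W$, which is unique up to similarity, is the *ratio matrix* of $g$.

The eigenvalues of the ratio matrix are the numbers $t$ with $\operatorname{rank}(G_2-tG_1)\le1$, so its real eigenvalues are positive. A coupling that is socially concave for all chains has rank zero, because a concave bilinear form vanishes.

**Theorem 1.** *For every coupling $g$, the problem $\mathrm{NE}(g)$ is in PPAD. Moreover:*

- *(a) If $\operatorname{rk}(g)\le1$, it is solvable in polynomial time.*
- *(b) If $\operatorname{rk}(g)\ge2$ and $G_1,G_2$ are proportional, it is CLS-complete.*
- *(c) If $\operatorname{rk}(g)\ge2$ and $G_1,G_2$ are not proportional, it is PPAD-complete, provided that $g$ is not planar or its ratio matrix has two distinct real eigenvalues.*
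- *(d) If $g$ is planar and its ratio matrix has a double eigenvalue, it is CLS-hard.*

*For every fixed $\tau>0$, the hardness statements hold for instances that satisfy Assumption 1 and have two actions per player, positive transition probabilities, and rewards that depend only on the states.*

Membership in PPAD holds for all bilinear games over polytopes [16, Corollary 4.4]. For the other upper bounds we use a standard rounding argument.

**Lemma 1.** *There is a polynomial $p$ such that, for an instance of size $N$, any $2^{-p(N)}$-NE of the virtual game can be converted into an exact NE in polynomial time.*

**Remark 1.** The hardness concerns exact or high-precision equilibria, and this is unavoidable. As in [17], one can guess $(\xi_1,\xi_2)$ on a grid of mesh $\epsilon$. For each guess, linear programming decides whether there are occupation measures that are $\epsilon$-consistent with it and $O(\epsilon)$-optimal against it. A guess near a true NE succeeds, so an $O(\epsilon)$-NE can be found in time $\mathrm{poly}(N,1/\epsilon)$. By Lemma 1, Theorem 1 describes when $1/\epsilon$ can be replaced by $\log(1/\epsilon)$.

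## IV. An Algorithm for Couplings of Rank at Most One

We adapt the bisection method of [7], [8]. The version below allows $\lambda$ to be irrational or an endpoint of $[0,1]$, and it needs no nondegeneracy assumption.

*Proof of Theorem 1(a).* By symmetry, assume that the minimum in Definition 1 is attained at some $\lambda>0$. We may take $\lambda$ algebraic, since the rank condition consists of rational polynomial equations. Hence, for any $\delta>0$, we can compute a rational $\mu>0$ and rational vectors $a,b$ such that $ab^\top-\mu G_2$ is entrywise within $\delta$ of $G_1$.

For $p\in\mathbb R$, consider the zero-sum game in which player 1 maximizes, and player 2 minimizes,
$$Z_p(\rho)=\langle u_1,\rho_1\rangle+p\langle a,\xi_1\rangle-\mu V_2(\rho).$$
A saddle point can be found by linear programming. For $p^\pm=\pm\|b\|_\infty$, any saddle points $\rho^\pm$ of $Z_{p^\pm}$ satisfy
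$$\langle b,\xi_2^-\rangle\ge p^-,\qquad \langle b,\xi_2^+\rangle\le p^+.$$
Bisect, maintaining these inequalities, until $p^+-p^-\le\eta$. Then take a convex combination $(p,\rho)$ of $(p^-,\rho^-)$ and $(p^+,\rho^+)$ with $\langle b,\xi_2\rangle=p$.

The duality gap of $Z_p$ is a convex function of the profile, and it is at most $2\eta\|a\|_\infty$ at $\rho^\pm$. The same bound therefore holds at $\rho$. Up to additive constants, $Z_p(\cdot,\rho_2)$ is within $\delta$ of $V_1(\cdot,\rho_2)$, and $Z_p(\rho_1,\cdot)$ equals $-\mu V_2(\rho_1,\cdot)$. Thus $\rho$ is an $\epsilon$-NE with
$$\epsilon=2\delta+2\eta\|a\|_\infty(1+1/\mu).$$
Choose $\delta$ and then $\eta$ small enough, and apply Lemma 1. ∎

## V. Programming the Best Response of a Single Chain

In our hard instances, a player feels its opponent only through a parameter $\theta\in\mathbb R^2$. Its optimal payoff is convex in $\theta$, and its best responses give subgradients of this function. We now show how to prescribe those subgradients.

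### A. From Convex Circuits to Chains

**Definition 2.** A *convex circuit* is a list of functions $E_1,\dots,E_N$ on $\mathbb R^2$, called gates. Each $E_j$ is either a rational affine function (a *leaf*), or $\kappa E_k+\kappa'E_l$ with rational $\kappa,\kappa'\ge0$, or $\max\{E_k,E_l\}$, where $k,l<j$. The circuit computes $E_N$.

Every gate is convex, and a Lipschitz constant for it can be computed in polynomial time.

**Lemma 2.** *Given a convex circuit $F$ and rational $\beta,\zeta\in(0,1)$, one can compute in polynomial time a two-action MDP, state rewards $u(j)\in\mathbb Q$, and state features $\alpha(j)\in\mathbb Q^2$ with the following properties.*

- *(i) There is a distribution $\mu$ of full support such that every transition row is at least $(1-\beta)\mu$.*
- *(ii) Let $\alpha(\rho)$ be the mean feature under an occupation measure $\rho$. For every $\theta$, if $\rho$ maximizes $\langle u,\rho\rangle+\langle\alpha(\rho),\theta\rangle$, then $\alpha(\rho)$ is within $\zeta$ of $\partial F(\theta)$.*

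*Proof.* The states are the gates $1,\dots,N$ and a sink $0$. Choose a rational $\delta\in(0,\beta]$ with $\delta(\kappa+\kappa')\le\beta$ at every sum gate, and define a kernel $P^0$ as follows.

- From a sum gate $j$, move to $k$ and $l$ with probabilities $\kappa\delta^{j-k}/\beta$ and $\kappa'\delta^{j-l}/\beta$.
- At a max gate $j$, the action selects an input $k$, which is reached with probability $\delta^{j-k}/\beta$.
- All remaining probability, including that of the leaves and the sink, goes to the sink.

Let leaf $j$ pay $c\,\delta^jE_j(\theta)$, where $c>0$ is chosen below, and let all other states pay zero. These payments are affine in $\theta$, which defines $u$ and $\alpha$. By induction on $j$, the optimal $\beta$-discounted value of gate $j$ under $P^0$ is $c\,\delta^jE_j(\theta)$.

Our MDP has transition rows $\beta P^0(\cdot|j,a)+(1-\beta)\mu$. Under a policy $\pi$, its stationary distribution is $(1-\beta)\mu(I-\beta P^{0,\pi})^{-1}$. Its average reward is therefore $1-\beta$ times the discounted reward of $\pi$ under $P^0$, started from $\mu$. With $c^{-1}=(1-\beta)\mu(N)\delta^N$, the optimal average reward is
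$$\hat F(\theta)=F(\theta)+\sum_{j=1}^{N-1}\frac{\mu(j)}{\mu(N)}\,\delta^{j-N}E_j(\theta).$$
Choose $\mu$ so concentrated on $N$ that the sum is $\zeta$-Lipschitz. If $\rho$ is optimal at $\theta$, then $\alpha(\rho)\in\partial\hat F(\theta)$, and the sum rule for subdifferentials gives (ii). ∎

### B. A Universality Theorem for Convex Circuits

A convex circuit cannot compute the bits of its input, since they are not convex functions. The next lemma shows that it can compute them on top of a parabola. Define the folding maps
$$t_0(x)=x,\qquad t_{j+1}(x)=|t_j(x)|-2^{-j}.$$
Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise.

**Lemma 3.** *In time $\mathrm{poly}(j,\log(1/\eta))$, one can compute convex circuits that approximate $x^2$, $x^2-(t_j(x))_+^2$, and $x^2-(t_j(x))_-^2$ within $\eta$ on $[-2,2]$, and one that approximates $H$ within $\eta$ on $\mathbb R$.*

Let $D=[-1,1]^2$, and let $\bar\theta$ be the projection of $\theta$ onto $D$. We call $f:D\to\mathbb R$ *succinct* if it comes with an integer Lipschitz constant $L\ge1$ for $\nabla f$, and with a description from which $f$ and $\nabla f$ can be evaluated at rational points to any accuracy in polynomial time.

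**Theorem 2.** *Given a succinct $f$ and $\epsilon\in(0,1)$, one can compute in polynomial time an integer $M_0$ with the following property. Given any rational $\Lambda=\operatorname{diag}(M_1,M_2)$ with $M_1,M_2\ge M_0$, one can compute in polynomial time a convex circuit $F$ such that, for all $\theta\in\mathbb R^2$ and $x\in\partial F(\theta)$,*
$$\|x-\Lambda\bar\theta\|_\infty\le M_0, \tag{2}$$
$$\|x-\Lambda\bar\theta-\nabla f(\bar\theta)\|_\infty\le\epsilon\quad\text{if }\|\theta-\bar\theta\|_\infty\le1/M_0. \tag{3}$$

*Proof.* **Step 1: Tangent planes.** The function $\Phi(\theta)=f(\theta)+L\|\theta\|^2$ is $L$-strongly convex on $D$, and its gradient is $3L$-Lipschitz. Fix a power of two $h\le1/64$ with $26Lh\le\epsilon/4$. Put $D_h=D\cap h\mathbb Z^2$ and $D'=[-1-h/2,1+h/2]^2$.

For $z\in D_h$, let $\ell_z$ be the tangent plane of $\Phi$ at $z$, with its coefficients computed to polynomially many binary digits. Use enough digits that its values on $D'$ are accurate to $Lh^2/4$ and its gradient to $Lh$. Define
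$$\Phi_h=\max_{z\in D_h}\ell_z.$$

Let $\theta\in D'$, let $z$ attain this maximum at $\theta$, and choose $z'\in D_h$ with $\|\theta-z'\|\le h$. With $d=\|z-z'\|$, strong convexity and smoothness give
$$0\le\ell_z(\theta)-\ell_{z'}(\theta)\le-\tfrac L2d^2+3Ldh+\tfrac L2h^2.$$
Hence $d<7h$, so
$$\|z-\theta\|<8h. \tag{4}$$
It follows that every subgradient of $\Phi_h$ at $\theta\in D'$ is within $25Lh$ of $\nabla\Phi(\bar\theta)$.

**Step 2: Evaluating $\Phi_h$ with penalties.** The function $\Phi_h$ has exponentially many pieces. We compute it exactly on $D'$ by a circuit of polynomial size in which we temporarily allow *penalty leaves*
$$-\big(t_j(\theta_k-\omega_k)\big)_\pm^2,\qquad k\in\{1,2\},\quad\omega\in\{0,h,\dots,31h\}^2.$$
Note that $\theta_k-\omega_k\in[-2,2]$ for $\theta\in D'$.

Choose $J$ with $2^{1-J}=16h$, and divide $[-2,2]$ into $2^J$ intervals of length $32h$. By induction on the folds, $t_0,\dots,t_J$ are affine with slope $\pm1$ on each interval, and $t_J$ vanishes at its midpoint. Moreover, $t_0,\dots,t_{J-1}$ do not change sign on it, and their signs determine the interval.

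For a shift $\omega$, a *cell* is a product of two such intervals, translated by $\omega$. Every point of $D_h$ is the center of a cell for some $\omega$. For a center $z\notin D$, put $\ell_z=\ell_{\bar z}$.

Fix $\omega$. Given $\theta\in D'$, let $z$ be the center of a cell containing $\theta$, and put $r=\|\theta-z\|_\infty$. Interpret the value $0$ as *true* and any value at most $-16h^2$ as *false*. Then a sum computes AND and a maximum computes OR. If $r\le12h$, then $|t_j(\theta_k-\omega_k)|\ge4h$ for all $j<J$. In that case, the penalty leaves supply the signs that identify $z$, together with their negations.

Write
$$\ell_z=\sum_b d_b(z)\,e_b,\qquad d_b(z)\in\{0,1\},$$
where $e_b$ runs over polynomially many fixed functions of the form $\pm2^i$, $\pm2^i\theta_1$, and $\pm2^i\theta_2$. The digits $d_b(z)$ are computable from the signs in polynomial time, so we can construct a Boolean circuit for them. By De Morgan's laws, we may compute every digit and its negation with negations only at the inputs. This gives circuits $p_b,p_b'$ over the penalty leaves that are nonpositive everywhere and that encode "$d_b(z)=1$" and "$d_b(z)=0$" whenever $r\le12h$.

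We also use
$$p_*=-\sum_{k=1}^2\big(t_{J+1}(\theta_k-\omega_k)\big)_+^2.$$
Since $t_{J+1}=|t_J|-8h$, this is zero if $r\le8h$ and at most $-16h^2$ if $r>12h$. Choose an integer $\Gamma\ge\sum_b\max_{D'}|e_b|$, put $\Gamma'=\Gamma/(8h^2)$, and define
$$\Psi_\omega=\Gamma'p_*+\sum_b\max\{e_b+\Gamma'p_b,\ \Gamma'p_b'\}.$$
If $r\le12h$, the $b$th maximum equals $d_b(z)e_b(\theta)$. Then $\Psi_\omega(\theta)\le\ell_z(\theta)$, with equality when $r\le8h$. If $r>12h$, then $\Psi_\omega(\theta)\le-2\Gamma+\Gamma\le\Phi_h(\theta)$. Together with (4), this proves that
$$\max_\omega\Psi_\omega=\Phi_h\quad\text{on }D'.$$

**Step 3: Removing the penalty leaves.** Assign a weight $K_j$ to each gate $E_j$ of this circuit. Affine leaves have weight $0$ and penalty leaves have weight $1$. A sum gate has weight $\kappa K_k+\kappa'K_l$, and a max gate has weight $\max\{K_k,K_l\}$.

For any $\eta>0$, we approximate $E_j+K_j\|\theta\|^2$ within $K_j\eta$ on $D'$ by a convex circuit, proceeding gate by gate. Lemma 3 does this for the penalty leaves, up to an added affine function, and it also approximates $\|\theta\|^2$ within $\eta$. Sum gates are immediate. For a max gate with $K_k\ge K_l$, use
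$$E_j+K_j\|\theta\|^2=\max\big\{E_k+K_k\|\theta\|^2,\ (E_l+K_l\|\theta\|^2)+(K_k-K_l)\|\theta\|^2\big\}.$$
We obtain a convex circuit $F_0$ with
$$\big|F_0-\Phi_h-K\|\theta\|^2\big|\le K\eta\quad\text{on }D'. \tag{5}$$
The output weight $K$ has polynomial bit length and *does not depend on $\eta$*.

**Step 4: From values to subgradients.** Suppose that $\|\theta-\bar\theta\|_\infty\le h/4$ and $x^0\in\partial F_0(\theta)$. For $0<\sigma\le h/4$, the coordinate $x^0_k$ lies between the backward and forward difference quotients of $F_0$ with step $\sigma$ in direction $k$. By (5) and Step 1,
$$\big|x^0_k-2K\theta_k-2L\bar\theta_k-\partial_kf(\bar\theta)\big|\le26Lh+K\sigma+2K\eta/\sigma. \tag{6}$$
Choose $\sigma$ and then $\eta$ so that the right side is at most $\epsilon/2$. This fixes $F_0$. Let $L_0$ be a Lipschitz constant for $F_0$, and take
$$M_0\ge\max\{L_0+2K+2L+1,\ 4/h,\ 8K/\epsilon\}.$$

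By the same difference-quotient argument, a convex function $\tilde H$ within $\eta'$ of $H$ has all its subgradients within $2\sqrt{\eta'}$ of $H'$. Note that $H'(\theta_k)=\bar\theta_k$. Given $\Lambda$, take $\tilde H$ from Lemma 3 with $2\sqrt{\eta'}\max_kM_k\le\epsilon/4$, and set
$$F(\theta)=F_0(\theta)+\sum_{k=1}^2(M_k-2K-2L)\,\tilde H(\theta_k).$$
The first lower bound on $M_0$ gives (2). If $\|\theta-\bar\theta\|_\infty\le1/M_0$, then (6) applies and $2K|\theta_k-\bar\theta_k|\le\epsilon/4$, which gives (3). ∎

## VI. Hardness Results for Couplings of Higher Rank

In Theorem 2, the useful term $\nabla f$ is dwarfed by the linear term $\Lambda\bar\theta$. We will arrange for the linear terms of the two players to cancel at equilibrium.

### A. Reduction from a Problem on the Square

In the problem $\mathrm{Square}$, we are given succinct $\psi_1,\psi_2$ and $\epsilon\in(0,1)$. We must find $z\in D$ such that, for $k=1,2$,
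$$z_k<1\ \Rightarrow\ \partial_k\psi_k(z)\le\epsilon,\qquad z_k>-1\ \Rightarrow\ \partial_k\psi_k(z)\ge-\epsilon. \tag{7}$$

**Lemma 4.** *$\mathrm{Square}$ is PPAD-hard. It is CLS-hard when restricted to $\psi_1=\psi_2$.*

**Definition 3.** Let $c_1,c_2>0$ be algebraic. The coupling *contains* $(c_1,c_2)$ if, for every $\delta>0$, one can compute in polynomial time rational two-column matrices $U,W$ such that $U^\top G_1W=I$ and $U^\top G_2W$ is entrywise within $\delta$ of $\operatorname{diag}(c_1,c_2)$.

**Proposition 1.** *If $g$ contains $(c_1,c_2)$, then $\mathrm{NE}(g)$ is CLS-hard. If also $c_1\ne c_2$, it is PPAD-hard. Both statements hold for the restricted instances described in Theorem 1.*

*Proof.* Take an instance of $\mathrm{Square}$, with $\psi_1=\psi_2$ if $c_1=c_2$. There are succinct functions $f_1,f_2$, with a common constant $L$, such that
$$\psi_k=c_kf_1+f_2,\qquad k=1,2.$$
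Indeed, if $c_1\ne c_2$ we solve this linear system, and otherwise we take $f_1=0$ and $f_2=\psi_1$. Below, implied constants depend only on $c_1,c_2$.

**Parameters.** Let $\epsilon'$ be a small constant multiple of $\epsilon$. Let $M_0$ be the larger of the two integers that Theorem 2 gives for $f_1,f_2$ at accuracy $\epsilon'$. Let the integer $M$ be a large constant multiple of $M_0\max\{M_0,L/\epsilon'\}$. Take $U,W$ from Definition 3 with $\delta=\epsilon'/M$, and put $C=U^\top G_2W$. Let $F_1,F_2$ be the circuits for $f_1,f_2$ with
$$\Lambda_1=MI,\qquad\Lambda_2=M\operatorname{diag}(C_{11},C_{22}).$$
Apply Lemma 2 to $F_i$ with $\zeta=\epsilon'$ and $\beta\le e^{-1/\tau}$. This gives an MDP with rewards $u_i^0$ and features $\alpha_i$.

**The game.** A state of player $i$ is a pair $(j,o)$, where $j$ is a state of this MDP and $o\in X_i$ is the output. The component $j$ moves as in Lemma 2. On arrival at $j$, the component $o$ is drawn afresh. For the two players, the probabilities of the nonzero outputs are
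$$\xi_1^0+\gamma\,U\alpha_1(j)/M\qquad\text{and}\qquad\xi_2^0+\gamma\,W(MC)^{-1}\alpha_2(j).$$
Here $\xi_i^0=\mathbf 1/(m_i+1)$, and $\gamma>0$ is small enough that every output, including $0$, has positive probability.

All transition probabilities are positive, and all rows of a player's kernel share a common part of mass $1-\beta$. Hence Assumption 1 holds. The marginal of $\rho_i$ on pairs $(j,a)$ ranges over exactly the occupation polytope of the MDP from Lemma 2. Writing
$$x=\alpha_1(\rho_1)/M,\qquad y=(MC)^{-1}\alpha_2(\rho_2),$$
we have $\xi_1=\xi_1^0+\gamma Ux$ and $\xi_2=\xi_2^0+\gamma Wy$.

Choose the private rewards, as functions of the state, so that
$$\langle u_1,\rho_1\rangle=\tfrac{\gamma^2}M\langle u_1^0,\rho_1\rangle-\xi_1^\top G_1\xi_2^0,\qquad\langle u_2,\rho_2\rangle=\tfrac{\gamma^2}M\langle u_2^0,\rho_2\rangle-(\xi_1^0)^\top G_2\xi_2.$$
Up to terms controlled only by the opponent, (1) becomes
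$$V_1=\tfrac{\gamma^2}M\big[\langle u_1^0,\rho_1\rangle+\langle\alpha_1(\rho_1),y\rangle\big],\qquad V_2=\tfrac{\gamma^2}M\big[\langle u_2^0,\rho_2\rangle+\langle\alpha_2(\rho_2),x\rangle\big].$$
The whole construction takes polynomial time.

**Decoding an equilibrium.** At any NE, Lemma 2 shows that $Mx$ is within $\epsilon'$ of $\partial F_1(y)$ and that $MCy$ is within $\epsilon'$ of $\partial F_2(x)$. By (2), both $\|x-\bar y\|$ and $\|y-\bar x\|$ are $O(M_0/M)$. Since $\bar x,\bar y\in D$, the four points $x,y,\bar x,\bar y$ are within $O(M_0/M)$ of each other. By the choice of $M$, these distances are at most $\min\{1/M_0,\epsilon'/L\}$.

Thus (3) applies to both circuits. Using $M\delta=\epsilon'$, we obtain
$$M(x_k-\bar y_k)=\partial_kf_1(\bar y)+O(\epsilon'),\qquad Mc_k(y_k-\bar x_k)=\partial_kf_2(\bar x)+O(\epsilon'). \tag{8}$$
Set $z_k=1$ if $\max\{x_k,y_k\}>1$, set $z_k=-1$ if $\min\{x_k,y_k\}<-1$, and set $z_k=x_k$ otherwise. The point $z\in D$ is within $O(\epsilon'/L)$ of $\bar x$ and $\bar y$. Multiplying the first equation in (8) by $c_k$ and adding the second gives
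$$\partial_k\psi_k(z)=Mc_k\big[(x_k-\bar x_k)+(y_k-\bar y_k)\big]+O(\epsilon').$$
If $z_k<1$, then $x_k,y_k\le1$, so the bracket is nonpositive. If $z_k>-1$, the bracket is nonnegative. Therefore $z$ satisfies (7). ∎

### B. Completing the Classification

It remains to find a suitable pair $(c_1,c_2)$ inside a given coupling.

**Lemma 5.** *Suppose that $\operatorname{rk}(g)\ge2$, that $G_1,G_2$ are not proportional, and that $g$ is not planar. Then there are rational two-column matrices $U,W$ such that $U^\top G_1W=I$ and $U^\top G_2W$ has two distinct positive eigenvalues.*

*Proof of Theorem 1(b)–(d).* In each case there are fixed rational $U,W$ such that $U^\top G_1W=I$ and $C_0=U^\top G_2W$ has positive eigenvalues $c_1,c_2$. In case (b), we have $G_2=cG_1$, where $c>0$ because $\operatorname{rk}(g)\ne0$, and so $C_0=cI$. For planar couplings, $C_0$ is the ratio matrix. In the remaining case we use Lemma 5. In case (c) the eigenvalues are distinct.

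Replacing $(U,W)$ by $(UT^{-\top},WT)$ preserves $U^\top G_1W=I$ and replaces $C_0$ by $T^{-1}C_0T$. If $C_0$ is diagonalizable, let $T$ be a rational approximation of an eigenbasis. Otherwise, its eigenvalue is rational, and we let $T$ be a rational Jordan basis whose second vector is multiplied by $\delta$. Hence $g$ contains $(c_1,c_2)$, and Proposition 1 gives all the hardness claims.

For membership in CLS in case (b), consider the quadratic function
$$\langle u_1,\rho_1\rangle+c^{-1}\langle u_2,\rho_2\rangle+\xi_1^\top G_1\xi_2.$$
Its partial gradients in $\rho_1$ and $\rho_2$ are those of $V_1$ and $V_2/c$. Each payoff is affine in the player's own variable, so an $\epsilon$-KKT point for maximizing this function on $\mathcal P_1\times\mathcal P_2$ is an $O(\epsilon)$-NE. Finding an $\epsilon$-KKT point of a smooth function on a polytope is in CLS [11, Theorems 5.1 and 6.1]. Lemma 1 completes the proof. ∎

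## VII. Examples and an Application to Energy Management

### A. Small Couplings

If one player has only two outputs, then $\operatorname{rk}(g)\le1$ and the problem is tractable. Three outputs each are enough for both kinds of hardness.

- The coordination game $g_1=g_2=\mathbb I_{\{k=l\}}$ on three outputs has $G_1=G_2=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, so it is CLS-complete.
- The battle of the sexes with a stay-home output, which gives both players zero, has $G_1=\operatorname{diag}(2,1)$ and $G_2=\operatorname{diag}(1,2)$, so it is PPAD-complete.

Hardness also passes to every $n$-player coupling that becomes a hard two-player coupling when the other players' outputs are frozen.

### B. Energy Prices

In the market of [1, Section VII], the output of user $i$ is its demand $d_i\in\{0,\dots,m\}$. With two users and a price $p$ that depends on total demand, the coupling is $g_i=-d_i\,p(d_1+d_2)$. We keep this coupling and allow arbitrary private chains in place of the particular storage dynamics of [1].

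**Corollary 1.** *Let $p$ be a rational polynomial of degree $q\le m$. Then $\mathrm{NE}(g)$ is solvable in polynomial time if $q\le1$, and it is PPAD-complete if $q\ge2$.*

*Proof.* If $q=0$, both interaction matrices vanish. Otherwise, $G_i=-YB_iY^\top$. Here $Y=(k^a)$ is an $m\times q$ matrix of full column rank, and $B_1(a,b)$ and $B_2(a,b)$ are the coefficients of $k^al^b$ in $k\,p(k+l)$ and $l\,p(k+l)$, for $1\le a,b\le q$.

Both $B_i$ vanish when $a+b>q+1$. When $a+b=q+1$, their entries are $\binom q{a-1}$ and $\binom qa$, multiplied by the leading coefficient of $p$. Thus $B_1$ is invertible, and $B_2-tB_1$ is singular exactly at the $q$ distinct positive numbers $t=(q+1-a)/a$. It follows that $\operatorname{rk}(g)=q$. Theorem 1(a) applies if $q=1$, and Theorem 1(c) applies if $q\ge2$. ∎

## VIII. Conclusions

Private chains can make equilibrium computation hard even when they mix quickly and interact through a $3\times3$ game. For two players, the complexity is governed by the rank of the coupling and by whether its interaction matrices are proportional.

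Our classification falls short for planar couplings whose ratio matrix is not diagonalizable over $\mathbb R$. For a Jordan block, we have proved CLS-hardness and membership in PPAD, but no completeness result. For nonreal eigenvalues, as in Shapley's version of rock-paper-scissors, we have neither a polynomial-time algorithm nor a hardness proof. A classification for three or more players is also open, even for the energy market with a linear price.

## Appendix I: Omitted Proofs

**Proof of Lemma 1.** Write $\mathcal P_i=\{\rho_i\ge0:B_i\rho_i=b_i\}$, and let $v_i(\rho_{-i})=\nabla_{\rho_i}V_i$, which is affine in $\rho_{-i}$. Consider the polyhedron
$$\mathcal Q=\{(\rho,w,q):\ \rho_i\in\mathcal P_i,\ \ w_i=B_i^\top q_i-v_i(\rho_{-i})\ge0,\ \ i=1,2\}.$$
By linear programming duality, for fixed $\rho$ the minimum of $\langle\rho_i,w_i\rangle$ is player $i$'s largest gain from deviating. Given an $\epsilon$-NE, we can therefore compute a point of $\mathcal Q$ at which the smaller member of each pair $\rho_i(s_i,a_i),w_i(s_i,a_i)$ is at most $\sqrt\epsilon$.

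Minimize the sum of these smaller variables over $\mathcal Q$. The optimal value lies in $[0,N\sqrt\epsilon]$. Its bit length is bounded by a polynomial in $N$, whichever variables were selected. For a suitable $p$ and $\epsilon=2^{-p(N)}$, it must therefore be zero. An optimal point then has $\langle\rho_i,w_i\rangle=0$ for both players, so it is an exact NE. ∎

**Proof of Lemma 3.** Call a triple $(Q,w,a)$, consisting of two functions and a positive rational, *available* if we have convex circuits for $Q$ and $Q+2aw$. Define its fold by
$$w'=|w-a/2|,\qquad a'=a/2,\qquad Q'=Q+w^2-w'^2.$$
Direct calculation gives
$$Q'=\tfrac12Q+\tfrac12(Q+2aw)-\tfrac{a^2}4,$$
$$Q'+2a'(w-a/2)=(Q+2aw)-\tfrac{3a^2}4,\qquad Q'-2a'(w-a/2)=Q+\tfrac{a^2}4. \tag{9}$$
The maximum of the two expressions in (9) is $Q'+2a'w'$. Hence the fold is available at the cost of $O(1)$ further gates.

Folding preserves both $Q+w^2$ and the condition $0\le w\le a$. Wherever this condition holds initially, $k$ folds therefore give a circuit within $4^{-k}a^2$ of $Q+w^2$.

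Starting from $(0,|x|,2)$, we approximate $x^2$ on $[-2,2]$. After $j$ folds, the triple is $(Q_j,|t_j|,a_j)$, where $Q_j=x^2-t_j^2$ and $a_j=2^{1-j}$. We also have circuits for $Q_j\pm2a_jt_j$. These are affine for $j=0$ and are given by (9) for $j\ge1$. Since
$$Q_j+2a_j(t_j)_\pm=\max\{Q_j,\ Q_j\pm2a_jt_j\},$$
the triples $(Q_j,(t_j)_\pm,a_j)$ are available. Folding them approximates $Q_j+(t_j)_\pm^2=x^2-(t_j)_\mp^2$.

Finally, fold $(0,|x|,1)$ a total of $k$ times, obtaining $(Q,w,a)$ with $a=2^{-k}$. We have a circuit for
$$Q+2aw-a^2=x^2-(w-a)^2.$$
For $|x|\le1$, this is within $4^{-k}$ of $x^2$. For $|x|\ge1$, we have $w-a=|x|-1$, so it equals $2|x|-1$. It therefore approximates $2H$ uniformly on $\mathbb R$. ∎

**Proof of Lemma 4.** When $\psi_1=\psi_2$, condition (7) defines an approximate KKT point on a square. Finding one is CLS-hard, even under the promise that the given polynomial-time evaluable circuits compute a function and its Lipschitz gradient [11, Theorem 4.1].

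For PPAD-hardness we use the following problem, which is PPAD-complete by [10], up to renaming colors and coordinates. A Boolean circuit colors the points of an exponentially fine square grid on $D$ with the vectors $(1,0)$, $(0,1)$, and $(-1,-1)$. The left side has color $(1,0)$, the rest of the bottom side has color $(0,1)$, and the rest of the boundary has color $(-1,-1)$. The task is to find a grid square whose corners show all three colors.

Interpolate the colors in each grid square using the weights $3t^2-2t^3$ and $1-3t^2+2t^3$ in each local coordinate $t\in[0,1]$. This gives a field $v:D\to\mathbb R^2$ with a Lipschitz derivative. Each $v(z)$ is a convex combination of the corner colors of its square. Moreover, $v_k\le0$ on $\{z_k=1\}$ and $v_k\ge0$ on $\{z_k=-1\}$.

Let $\chi$ be a fixed $C^1$ piecewise cubic function with rational coefficients such that $\chi(t)=\operatorname{sign}(t)$ for $|t|\ge1/4$. The functions
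$$\psi_k(z)=z_k\,\chi(v_k(z))$$
are succinct. Take $\epsilon=1/2$. If $v_k(z)>1/4$, then $z_k<1$ and $\partial_k\psi_k(z)=1$, so (7) fails. It also fails if $v_k(z)<-1/4$. Every solution therefore has $\|v(z)\|_\infty\le1/4$. A convex combination of only two colors has maximum norm at least $1/3$, so the square containing $z$ shows all three. ∎

**Proof of Lemma 5.** We first record two facts about linearly independent matrices $B,B'$.

*(F1) If $\operatorname{rank}B\ge2$, then $x^\top B$ and $x^\top B'$ are independent for some $x$.* Otherwise, $x^\top B'=c(x)\,x^\top B$ whenever $x^\top B\ne0$. If $x^\top B$ and $x'^\top B$ are independent, additivity gives $c(x)=c(x+x')=c(x')$. Since $\operatorname{rank}B\ge2$, the function $c$ is constant, and so $B'=cB$, a contradiction.

*(F2) The map $(x,y)\mapsto(x^\top By,x^\top B'y)$ is onto $\mathbb R^2$.* If either matrix has rank at least two, this follows from (F1). Otherwise, write $B=ab^\top$ and $B'=a'b'^\top$. After transposing if necessary, $b$ and $b'$ are independent, and we take $x$ orthogonal to neither $a$ nor $a'$.

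It suffices to find real $U,W$ such that $\det\big(U^\top(G_2-tG_1)W\big)$ is a quadratic in $t$ with two distinct positive roots. This is an open condition, so $U,W$ can then be made rational and normalized to $U^\top G_1W=I$.

Since $g$ is not planar, we may assume, after transposing both matrices if necessary, that their rows together span a space of dimension at least three. By (F1), choose $x_1$ such that $x_1^\top G_1$ and $x_1^\top G_2$ span a plane $\Pi$. Let $Y=\Pi^\perp$. The matrices $G_1,G_2$ do not both vanish on $Y$.

*Case 1: Some $x_2$ and $y_2\in Y$ satisfy $x_2^\top G_1y_2=1$ and $x_2^\top G_2y_2=c>0$.* Choose $y_1$ with $x_1^\top G_1y_1=1$ and $x_1^\top G_2y_1=c+1$. For $U=[x_1\ x_2]$ and $W=[y_1\ y_2]$, the matrix $U^\top(G_2-tG_1)W$ is triangular with determinant $(c+1-t)(c-t)$.

*Case 2: There is no such pair.* By (F2), the restrictions of $G_1,G_2$ to $Y$ are linearly dependent, and they are not positive multiples of each other. Hence some $B=\lambda G_1+(1-\lambda)G_2$ with $\lambda\in[0,1]$ vanishes on $Y$. As $\operatorname{rank}B\ge2$, its row space is exactly $\Pi$.

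Choose $B'\in\{G_1,G_2\}$ independent of $B$. The vectors $e_1=x_1^\top B$ and $e_2=x_1^\top B'$ form a basis of $\Pi$. The affine set $\{x:x^\top B=e_2\}$ is nonempty, and together with $x_1$ it spans the whole space. Since $B'$ has a row outside $\Pi$, this set contains some $x_2$ with $e_3=x_2^\top B'\notin\Pi$.

Take $U=[x_1\ x_2]$. As $e_1,e_2,e_3$ are independent, the vectors $w_k=e_kW\in\mathbb R^2$ can be prescribed freely, and
$$\det\big(U^\top(aB+bB')W\big)=a^2\det(w_1,w_2)+ab\det(w_1,w_3)+b^2\det(w_2,w_3).$$
The three minors can take any values, because every vector in $\mathbb R^3$ is a cross product. Thus every quadratic form on the span of $G_1,G_2$ is attainable. In particular, we can choose $W$ so that $\det\big(U^\top(G_2-tG_1)W\big)=(t-1)(t-2)$. ∎
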